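\documentclass[10pt]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{tikz}
\usetikzlibrary{automata,positioning}

\newtheorem{prob}{Problem}
\newcommand{\setN}{\mathbb N}
\newcommand{\setZ}{\mathbb Z}
\newcommand{\setR}{\mathbb R}
\newcommand{\rate}{\mathit{rate}}
\newcommand{\Alarm}{\mathit{Alarm}}
\newcommand{\Acc}{\mathit{Acc}}
\newcommand{\val}{\mathit{val}}
\newcommand{\Dur}{\mathit{Dur}}
\newcommand{\In}{\mathit{in}}
\newcommand{\Out}{\mathit{out}}
\newcommand{\calP}{\mathcal P}
\newcommand{\calG}{\mathcal G}

\title{Inapproximability of False-Alarm Rates\\ in Timed Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\pagestyle{plain}
\maketitle

\begin{abstract}
  F.~Cassez and A.~Grastien proved that it is PSPACE-complete to decide
  whether the faults of a partially observable timed automaton can be
  predicted $\Delta$ time units ahead with no false alarm. We determine
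  how far this result extends when false alarms are tolerated. The
  \emph{false-alarm rate} is the long-run fraction of time for which a
  predictor that misses no fault must keep its alarm on, in the worst
  case over fault-free runs. For every fixed $\Delta\in\setN$ we prove
  that: 1) for automata with two clocks and any $0<\varepsilon<1$, no
  algorithm separates rate $1$ from rate less than $\varepsilon$;
  2) with three clocks and binary constants, $\varepsilon$ can be
  lowered to $2^{-n^c}$, where $n$ is the size of the automaton and
  $0<c<1/2$; 3) with any number of clocks, a non-zero rate is at least
  $2^{-\mathrm{poly}(n)}$, and deciding whether the rate is zero is
  PSPACE-complete. The best computable approximation factor is therefore
  $2^{n^{\Theta(1)}}$.
\end{abstract}

\section{Introduction}

A fault predictor watches the observable events of a system and warns an
operator when a fault is near. In the framework of F.~Cassez and
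A.~Grastien~\cite{CG13}, the system is a timed automaton~\cite{AD94}
(TA) and the predictor has two duties. Its alarm must be on whenever the
fault may be at most $\Delta$ time units away, and off as long as the
fault may still be avoided forever. Whether both duties can be met is
decidable in polynomial space. A negative answer, however, does not say
how badly they conflict. An operator who cannot afford a missed fault
will insist on the first duty, and will ask how much time is then lost
to false alarms.

We show that one can decide whether this loss vanishes in the long run,
and that no algorithm estimates it within any constant factor.

\smallskip
\noindent{\it The False-Alarm Problem.}
In the automaton $G$ of Fig.~\ref{fig-ex}, the events $a$ and $b$ are
observable, $d$ is not, and $f$ is the fault. The only infinite
fault-free behaviour repeats a cycle of duration $4$. Until $b$ is seen,
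at time $2$ of a cycle, the system might be in $l_2$ and fail at time
$5$. To give $2$ time units of notice, a predictor can wait and see
whether $b$ comes, so it is never wrong. To give $3$, it must raise the
alarm at the instant just before $b$. Hence $G$ is not $3$-predictable,
although the false alarms take no time. To give $4$, it must keep the
alarm on from time $1$ to time $2$ of every cycle, and the false-alarm
rate is $1/4$.

\begin{figure}[hbtp]
\centering
\begin{tikzpicture}[thick,auto,on grid,node distance=3cm,initial text={}]
  \small
  \node[state,initial above] (l0) [label=-90:{$[x\le 2]$}] {$l_0$};
  \node[state] (l1) [left=of l0,label=-90:{$[x\le 4]$}] {$l_1$};
  \node[state] (l2) [right=of l0,label=-90:{$[x\le 5]$}] {$l_2$};
  \node[state] (lf) [right=of l2,label=-90:{$[x\le 1]$}] {$l_f$};
  \path[->] (l0) edge[bend right=20,swap] node {$x=2,\ b$} (l1)
    (l1) edge[bend right=20,swap] node {$x{=}4,a,x{:=}0$} (l0)
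    (l0) edge node {$x=0,\ d$} (l2)
    (l2) edge node {$x{=}5,f,x{:=}0$} (lf)
    (lf) edge[loop above] node {$a,b;\ x:=0$} (lf);
\end{tikzpicture}
\caption{The timed automaton $G$.}
\label{fig-ex}
\end{figure}

A single false alarm is explained by two runs with the same observation,
one fault-free and one about to fail. This is why a product of two
copies of the system decides predictability. The rate is harder to
analyse, because each moment of alarm may be caused by a different run.

\smallskip
\noindent{\it Related Work.}
Predictability is due to S.~Genc and S.~Lafortune~\cite{GL09} for
discrete event systems, and to~\cite{CG13} for TA.
A.~Grastien~\cite{Gra15} considered both lower and upper bounds on the
delay before the fault. These notions forbid false alarms. For finite
stochastic models, N.~Bertrand, S.~Haddad and
E.~Lefaucheux~\cite{BHL14} studied almost-sure prediction, and J.~Chen
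and R.~Kumar~\cite{CK15} bounded the probability of a false alarm.

Long-run averages along \emph{one} run of a TA were studied by
P.~Bouyer, E.~Brinksma and K.~Larsen~\cite{BBL08} and by N.~Bertrand,
P.~Bouyer, T.~Brihaye and A.~Stainer~\cite{BBBS11}. The latter paper is
the closest to ours. It computes the extremal fractions of time that a
run of a one-clock TA spends in given locations, and shows that a
universality problem is undecidable with two clocks. The false-alarm
rate is the corresponding fraction for the state \emph{estimate}. An
undecidable quantitative problem may still admit arbitrarily precise
approximation, as happens for a class of weighted timed
games~\cite{BJM15}. We know of no earlier work on the computation of
false-alarm rates for TA.

Our proofs use several known ideas. We link events that are exactly one
time unit apart, as in~\cite{AD94}. We reduce from a gap problem for
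probabilistic automata~\cite{CL89,GO10,Fij17}, and we amplify the gap by
walks on an expander, as in~\cite{AKS87,AFWZ95}. The inapproximability
of the fraction of points that pass a local test in a finite permutation
action~\cite{BCLV24,BCV25} suggested our lower bound, but is not used in
its proof. Our upper bound combines the invariance of TA under
order-preserving changes of fractional parts~\cite{BL12} with the
classical extraction of indiscernible sequences by Ramsey's theorem;
see~\cite{BGLZ22} for related arguments in verification.

\smallskip
\noindent{\it Our Contribution.}
We prove that the PSPACE bound of~\cite{CG13} extends to the question of
whether the false-alarm rate is zero, and that every threshold strictly
between $0$ and $1$ is undecidable. For TA with two clocks and
unobservable transitions, rate $1$ cannot even be separated from an
arbitrarily small constant. With three clocks and binary constants, no
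algorithm approximates the rate within a factor $2^{n^c}$ for $c<1/2$.
This is optimal up to the value of $c$, because a factor
$2^{\mathrm{poly}(n)}$ is achievable in polynomial space for all TA.

\smallskip
\noindent{\it Organization of the Paper.}
Section~\ref{sec-prelim} fixes the notation and states the results we
import. Section~\ref{sec-prob} defines the rate and states the main
theorems. Section~\ref{sec-lower} proves the lower bounds, and
Section~\ref{sec-zero} treats rate zero. A routine lemma is proved in
the Appendix.

\section{Preliminaries}\label{sec-prelim}

\subsection{Timed Automata}

We use the model of~\cite{CG13}. A TA $A$ has a finite set $L$ of
locations, an initial location and finitely many clocks, all initially
$0$. A transition carries an event, a set of clocks to reset, and a
guard. Guards are conjunctions of comparisons of a clock with a natural
number. Each location has an invariant, which is a conjunction of upper
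bounds on clocks. The size $|A|$ is the length of a description of $A$
with constants in binary.

The events in a set $\Sigma_o$ are \emph{observable}, and one event $f$
is the \emph{fault}. A transition is \emph{silent} if its event is
neither observable nor $f$. As in~\cite{CG13}, the invariants bound the
delay in each location, and every infinite run has infinitely many
observable events.

The \emph{trace} of a run is its sequence of delays and events. A finite
trace $w$ ends with a delay, possibly $0$, and $\Dur(w)$ is its
duration. The \emph{observation} $\pi(w)$ keeps the observable events,
their times and the duration. A run is \emph{non-faulty} if it does not
contain $f$, and \emph{time-divergent} if its duration is infinite. For
$\Delta\in\setN$, a finite non-faulty run is \emph{$\Delta$-prefaulty}
if a non-faulty continuation of duration at most $\Delta$ reaches a
state where $f$ is enabled. The traces of these runs form the language
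$L_f^{-\Delta}$.

\subsection{Probabilistic Automata}

A probabilistic automaton with rational probabilities of common
denominator $q\ge2$ can be written $\calP=(S,s_0,\Gamma,\delta,F)$, with
$\delta:S\times\Gamma\times\{0,\dots,q-1\}\to S$. On each letter of
$\Gamma$ it draws the third argument of $\delta$ uniformly at random.
Let $\calP(u)$ be the probability of going from $s_0$ to $F$ on
$u\in\Gamma^*$, and let $\val(\calP)=\sup_u\calP(u)$.

\begin{theorem}[\cite{GO10,Fij17}; see also {\cite[Sect.~11.3]{Rot24}}]
\label{thm-pfa}
  No algorithm decides, for a probabilistic automaton $\calP$ that
  satisfies $\val(\calP)=1$ or $\val(\calP)\le1/2$, which of the two
  holds.
\end{theorem}

We assume that some letter of $\Gamma$ leaves every state unchanged.
Adding such a letter preserves the value and lets us pad words.

\subsection{Expanders}

A \emph{digit} is an element of $D=\{0,\dots,q-1\}^2$. We put $b=q^2$
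and list the digits as $d_1,\dots,d_b$. An \emph{address} of length $T$
is a word in $D^T$. By reading its two components in base $q$, least
significant position first, we identify $D^T$ with
$V_T=(\setZ/q^T\setZ)^2$. For $u\in\Gamma^T$, let $\Acc(u)$ be the set
of addresses whose first component, used as the sequence of random
draws, makes $\calP$ accept $u$. Then $|\Acc(u)|=\calP(u)\,|V_T|$.

Let $g_0,\dots,g_7$ be the permutations of $V_T$ that send $(i,j)$ to
\[
 (i\pm2j,\,j),\quad (i\pm(2j+1),\,j),\quad
 (i,\,j\pm2i),\quad (i,\,j\pm(2i+1)).
\]
Each is computed digit by digit by a finite transducer that does not
depend on $T$: it stores a carry in $\{-2,\dots,2\}$. Let $M$ be the
average of the eight permutation matrices. It is symmetric, because the
permutations come in inverse pairs. This is the expander of Margulis, in
the form analysed by Gabber and Galil and by Jimbo and Maruoka.

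\begin{theorem}[see {\cite[Theorem~8.2]{HLW06}}]\label{thm-gg}
  Let $\lambda=5\sqrt2/8$. For every $T$ and every $\xi\in\setR^{V_T}$
  whose entries sum to $0$, we have
  $\langle\xi,M\xi\rangle\le\lambda\|\xi\|^2$.
\end{theorem}

All norms are Euclidean. For $W\subseteq V_T$, let $M_W$ be $M$ with the
rows and columns outside $W$ set to zero. Put $\gamma=19/20$. We need
the following standard consequence.

\begin{lemma}\label{lem-norm}
  If $|W|\le|V_T|/2$, then $\|M_W\|\le\gamma$.
\end{lemma}
\begin{proof}
  As $M_W$ is symmetric and non-negative, its norm is the maximum of
  $\langle\xi,M\xi\rangle$ over unit vectors $\xi$ supported on $W$. By
  Cauchy--Schwarz, the projection of such a $\xi$ on the constant
  vectors has squared norm $p\le|W|/|V_T|\le1/2$. By
  Theorem~\ref{thm-gg},
  $\langle\xi,M\xi\rangle\le p+\lambda(1-p)\le(1+\lambda)/2<\gamma$.
  \qed
\end{proof}

\section{False-Alarm Problems}\label{sec-prob}

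\subsection{The False-Alarm Rate}

A predictor maps finite observations to $\{0,1\}$. It \emph{misses no
fault} if it outputs $1$ on all of $\pi(L_f^{-\Delta})$. The least such
predictor is the indicator function of $\pi(L_f^{-\Delta})$, which is
the function evaluated by the state estimator of~\cite{CG13}. Its alarms
are exactly those that cannot be avoided.

\begin{definition}[False-Alarm Rate]\label{def-rate}
  For a time-divergent non-faulty run $\varrho$ of $A$, let
  \[
    \Alarm(\varrho)=\{\Dur(w)\mid w\text{ is a prefix of the trace of }
    \varrho\text{ and }\pi(w)\in\pi(L_f^{-\Delta})\}.
  \]
  With $\mu$ the Lebesgue measure, the \emph{false-alarm rate} of $A$ is
  \[
    \rate_\Delta(A)=\sup_\varrho\ \limsup_{H\to\infty}\
    \frac{\mu(\Alarm(\varrho)\cap[0,H])}{H}.
  \]
  The supremum ranges over all such runs, and is $0$ if there is none.
\end{definition}

The set $\Alarm(\varrho)$ depends on $\varrho$ only through its
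observation. It is a locally finite union of intervals (see the
Appendix). If $A$ is $\Delta$-predictable, all these sets are empty
by~\cite[Lemma~1]{CG13}, so the rate is $0$. The automaton $G$ with
$\Delta=3$ shows that the converse fails.

\subsection{Computing the Rate}

Fix a rational $r\in[0,1)$ and a function $F\ge1$.

\begin{prob}[Threshold $r$]\label{prob-thr}\mbox{}\\
  \textsc{Input:} A TA $A$ and $\Delta\in\setN$.\\
  \textsc{Problem:} Is $\rate_\Delta(A)\le r$?
\end{prob}

\begin{prob}[Approximation within $F$]\label{prob-app}\mbox{}\\
  \textsc{Input:} A TA $A$ and $\Delta\in\setN$.\\
  \textsc{Problem:} Find a rational $a$ with
  $a\le\rate_\Delta(A)\le F(|A|)\cdot a$.
\end{prob}

\begin{remark}
  For finite automata, where time is the number of steps, the rate can
  be computed exactly. Take the product of the non-faulty part of the
  automaton with its subset construction, and give weight $1$ to the
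  vertices where the alarm is on and weight $0$ to the others. The rate
  is the largest mean weight of a reachable cycle.
\end{remark}

\begin{theorem}\label{thm-lower}
  Fix $\Delta\in\setN$, $0<\varepsilon<1$ and $0<c<1/2$.
  \begin{enumerate}
  \item No algorithm separates the two-clock TA with $\rate_\Delta(A)=1$
    from those with $\rate_\Delta(A)<\varepsilon$.
  \item No algorithm separates the three-clock TA with
    $\rate_\Delta(A)=1$ from those with $\rate_\Delta(A)<2^{-|A|^c}$.
  \end{enumerate}
\end{theorem}

\begin{theorem}\label{thm-zero}
  Deciding whether $\rate_\Delta(A)=0$ is in PSPACE, and is PSPACE-hard
  for every fixed $\Delta$. There is a polynomial $p$ such that, for all
  $A$ and $\Delta$, either $\rate_\Delta(A)=0$ or
  $\rate_\Delta(A)\ge2^{-p(|A|)}$.
\end{theorem}

\begin{corollary}
  Problem~\ref{prob-thr} is PSPACE-complete for $r=0$ and undecidable
  for $0<r<1$. Problem~\ref{prob-app} is solvable in polynomial space
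  for $F(n)=2^{p(n)}$, and is not solvable by any algorithm for
  $F(n)=2^{n^c}$ with $0<c<1/2$.
\end{corollary}
\begin{proof}
  For the approximation, output $0$ if the rate is zero and
  $2^{-p(|A|)}$ otherwise. The other claims are immediate from the two
  theorems. \qed
\end{proof}

\section{Inapproximability for Timed Automata}\label{sec-lower}

Fix $\calP$, $\Delta$ and an integer $m\ge1$, and put $B=8^m$. We build
a two-clock TA $A_m$ and a three-clock TA $A'_m$. Both have rate $1$ if
$\val(\calP)=1$, and rate at most $2(\Delta+1)\gamma^m$ if
$\val(\calP)\le1/2$.

The intended observation describes a word $u$ and allots one time slot
to each address. A run that follows an address of $\Acc(u)$ causes an
alarm during its slot. The obstacle is that an observation may allot
slots to accepting addresses only, and no single run can detect this. We
therefore make a run walk $m$ steps in the expander, from one allotted
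slot to another, without leaving the accepting addresses. A slot lasts
$B$ time units, one for each sequence of $m$ directions.
Lemma~\ref{lem-norm} will bound the proportion of successful walks,
whichever slots are allotted.

\subsection{Format of the Observations}

Let $\Sigma_o$ be the disjoint union of $\Gamma$, $D$ and
$\{\bullet,\circ,\sharp,\natural,\mathsf s\}$, and define
\begin{align*}
  \mathit{Merge}&=d_1\cdots d_b\,\bullet, &
  \mathit{Split}&=\circ\,d_1\cdots d_b, &
  \mathit{Row}&=\Gamma\;\mathit{Merge}^+\,\mathit{Split}^+,\\
  \mathit{Stage}&=\mathit{Row}^+\,\natural, &
  \mathit{Round}&=\sharp\;\mathit{Stage}^m\,\mathsf s^+ .
\end{align*}
A word \emph{follows the format} if each of its finite prefixes is a
prefix of a word of $\mathit{Round}^\omega$. Factors in
$\mathit{Merge}$ and $\mathit{Split}$ are called \emph{groups}, and an
occurrence of $\mathsf s$ is a \emph{slot}. A stage is \emph{opened} by
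the $\sharp$ or $\natural$ just before it and \emph{closed} by its own
$\natural$. Its \emph{label} $u\in\Gamma^+$ lists the first letters of
its rows.

Consider a stage with $T$ rows, in a timed word whose event times are
strictly increasing. We associate two partial maps with it.
\begin{itemize}
\item $\In:\setR\rightharpoonup V_T$. Given $t$, put $t_0=t$. For
  $r=1,\dots,T$, there must be a digit $v_r$ of a merge group of row $r$
  at time $t_{r-1}+1$; let $t_r$ be the time of the $\bullet$ of this
  group. The stage must be closed at time $t_T+1$. Then
  $\In(t)=v_1\cdots v_T$.
\item $\Out:V_T\rightharpoonup\setR$. Given $v=v_1\cdots v_T$, let $t_0$
  be the time at which the stage is opened. For $r=1,\dots,T$, there
  must be the $\circ$ of a split group of row $r$ at time $t_{r-1}+1$;
  let $t_r$ be the time of the digit $v_r$ in this group. Then
  $\Out(v)=t_T$.
\end{itemize}
Thus $\In$ climbs a tree from a leaf to the root, and $\Out$ descends
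another tree from the root to a leaf. The trees may be incomplete.

\begin{lemma}\label{lem-inj}
  The maps $\In$ and $\Out$ are injective on their domains.
\end{lemma}
\begin{proof}
  For $\In$, the closing time determines $t_T$, and the pair $(t_r,v_r)$
  determines $t_{r-1}$. For $\Out$, the time $t_r$ determines an event
  and its group, and hence $v_r$ and $t_{r-1}$. \qed
\end{proof}

\subsection{Construction of the Automata}

The automaton $A_m$ has clocks $x$ and $y$, and five modes. In the first
four, its finite control ensures that the observation follows the
format.

We say that a mode \emph{holds} one of $x,y$ if it treats the clocks as
follows. The held clock has invariant $\le1$ and is reset by a silent
loop when it equals $1$. Observable events require it to be less than
$1$. The other clock is reset by every observable event and has
invariant $\le B+1$. A held clock thus remembers a time modulo $1$.

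\begin{enumerate}
\item \emph{Healthy mode.} This is the initial mode, with invariant
  $x\le B+1$. Every event requires $x>0$ and resets $x$. A slot also
  requires $y\ge B$ and resets $y$. On any slot, the automaton may move
  to entry mode.
\item \emph{Entry mode.} The automaton holds $x$ up to and including the
  next $\sharp$, which leads to test mode.
\item \emph{Test mode.} This mode has invariant $x\le2\wedge y\le2$ and
  lasts for the $m$ stages of the round. In odd stages $x$ is the
  \emph{climber} and $y$ the \emph{descender}; in even stages the roles
  are exchanged. When stage $i$ is opened, the automaton resets the
  descender and guesses $\sigma_i\in\{0,\dots,7\}$. In every row it does
  each of the following exactly once.
  \begin{itemize}
  \item It selects a digit of a merge group, at which the climber must
    equal $1$. It feeds this digit to the transducer of $g_{\sigma_i}$,
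    and resets the climber at the $\bullet$ of the group.
  \item It selects a split group, at whose $\circ$ the descender must
    equal $1$. It resets the descender at the digit of this group that
    the transducer has just output.
  \end{itemize}
  The closing $\natural$ requires the climber to equal $1$, and resets
  it. It also requires the input and the output of the transducer to lie
  in $\Acc(u)$, where $u$ is the label of the stage. The finite control
  checks this with two copies of $\delta$. The $m$th $\natural$ leads to
  exit mode.
\item \emph{Exit mode.} The automaton holds the last descender and can
  emit only slots. A slot at which this clock is positive keeps it in
  exit mode. A slot at which this clock is $0$ resets $x$ and leads to
  warning mode.
\item \emph{Warning mode.} Every observable event is allowed and resets
  nothing. For $\sigma=(\sigma_1,\dots,\sigma_m)$, which is stored in
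  the location, let $[\sigma]=\sum_i\sigma_i8^{i-1}\in\{0,\dots,B-1\}$.
  The invariant is $x\le\Delta+3+[\sigma]$, and $f$ has the guard
  $x\ge\Delta+1+[\sigma]$.
\end{enumerate}
The event $f$ resets $x$ and leads to a sink like $l_f$ in
Fig.~\ref{fig-ex}. The invariants bound every delay and force infinite
runs to contain infinitely many observable events.\footnote{A run that
  fails a test is blocked. If deadlocks are unwanted, add a fresh
  observable event that leads from every location to a fault-free sink.
  There is no alarm after this event, so the rate is unchanged.}

The size of $A_m$ is exponential in $m$, because its locations store
$\sigma$. The automaton $A'_m$ forgets $\sigma_i$ after stage $i$ and
uses a third clock $h$ instead. This clock is reset on the $\sharp$ that
starts test mode, say at time $t_\sharp$. From then on, invariants force
a silent reset of $h$ whenever $h=B$, with one exception per stage. The
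first reset of $h$ in stage $i$ takes place at $h=B+\sigma_i8^{i-1}$,
and the stage cannot be closed before it. After test mode, $h$ is
therefore reset exactly at the times congruent to $t_\sharp+[\sigma]$
modulo $B$. In warning mode, the bound on $x$ becomes $x\le\Delta+B+2$,
and $f$ has the guard $x\ge\Delta+1\wedge h\le1$.

For fixed $\calP$ and $\Delta$, the automaton $A'_m$ has $O(m)$
locations and transitions, and its constants have $O(m)$ bits. Hence
\begin{equation}\label{eq-size}
  |A'_m|=O(m^2).
\end{equation}

\subsection{Hits and Alarms}

From now on $A$ is either $A_m$ or $A'_m$. Let $\varrho$ be a
time-divergent non-faulty run, with observation $w$. Warning mode has
bounded duration, so $\varrho$ never enters it and $w$ follows the
format.

A \emph{hit} of $w$ is a pair $(e,\sigma)$, where $e$ is a slot of $w$,
such that some run produces $w$ up to $e$, guesses $\sigma$, and enters
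warning mode on $e$. Let $E(e,\sigma)$ be the set of times at which this
run can go on to enable $f$. Given $w$, this set depends only on $e$ and
$\sigma$. If $e$ occurs at time $\tau$, both automata have the following
properties.
\begin{itemize}
\item[(a)] $E(e,\sigma)$ is a union of at most two intervals of length
  at most $1$, and is contained in $J_e=[\tau+\Delta+1,\tau+\Delta+B+2]$.
\item[(b)] If $(e,\sigma)$ is a hit for all $B$ sequences $\sigma$, then
  the sets $E(e,\sigma)$ cover $J_e$.
\end{itemize}

\begin{lemma}\label{lem-hit}
  For every hit, $E(e,\sigma)\subseteq\Alarm(\varrho)$. Conversely, if
  $t\in\Alarm(\varrho)$, then $[t,t+\Delta]$ meets $E(e,\sigma)$ for
  some hit whose slot occurs before time $t$.
\end{lemma}
\begin{proof}
  A run in warning mode can emit any observable events, so it can follow
  $w$ up to any time in $E(e,\sigma)$. Conversely, take a
  $\Delta$-prefaulty run that produces $w$ up to time $t$. The fault is
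  enabled only after at least $\Delta+1$ time units in warning mode, so
  the run entered this mode by time $t-1$. This gives the hit. \qed
\end{proof}

Suppose now that the event times of $w$ are strictly increasing.
Consider a run in test mode that starts a stage with label $u$ and guess
$\sigma_i$, its climber having last been reset at time $t$. By
construction, the run can complete the stage only if
\begin{equation}\label{eq-pass}
  v=\In(t)\text{ and }t'=\Out(g_{\sigma_i}(v))\text{ are defined, and }
  v,\,g_{\sigma_i}(v)\in\Acc(u).
\end{equation}
The last reset of its descender, which is the next climber, then takes
place at time $t'$. This reset comes after the $\bullet$ selected in the
last row. Hence $t'$ is less than one time unit before the closing
$\natural$.

\subsection{Probabilistic Automata of Value One}

\begin{lemma}\label{lem-yes}
  If $\val(\calP)=1$, then $\rate_\Delta(A)=1$.
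\end{lemma}
\begin{proof}
  Let $\eta>0$. Choose $u$ with $\calP(u)\ge1-\eta$, pad it to a length
  $T\ge2B$, and put $N=b^T$. We build an observation in which every
  stage has label $u$ and complete trees. For $j\in\setN$, let $I_j$ be
  the open interval $(\frac j2,\frac j2+\frac14)$.

  \smallskip\noindent{\it One stage.}
  Suppose that the stage is opened in $I_j$, and that $N$ distinct
  \emph{input times} in $I_{j-1}$ are given. Row $r$ has its merge
  groups in $I_{j+2r-1}$ and its split groups in $I_{j+2r}$. Its letter
  $u_r$ is placed between $I_{j+2r-2}$ and $I_{j+2r-1}$.

  For the merge groups of row $r$, take the times of the $\bullet$'s of
  row $r-1$, or the input times if $r=1$, and add $1$ to each. Label the
  resulting times in increasing order by
  $d_1,\dots,d_b,d_1,\dots,d_b,\dots$, and insert a $\bullet$ just after
  each $d_b$. For the split groups, take the times of the digits in the
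  split groups of row $r-1$, or the opening time if $r=1$, and add $1$
  to each. Place a $\circ$ at each resulting time, and insert
  $d_1,\dots,d_b$ just after it. The intervals are open, so there is
  room to make all insertions at distinct times.

  Row $T$ has a single $\bullet$. We close the stage one time unit after
  it, in $I_{j'}$ with $j'=j+2T+1$. The split groups of row $T$ contain
  $N$ digits, whose times lie in $I_{j'-1}$. These \emph{output times}
  are the input times of the next stage. The map $\In$ is a bijection
  from the input times to $V_T$, and $\Out$ is a bijection from $V_T$ to
  the output times.

  \smallskip\noindent{\it The rounds.}
  The first round has its $\sharp$ in $I_1$ and arbitrary input times in
  $I_0$. Suppose that the last stage of a round is closed in $I_j$, with
  output times $t_1<\dots<t_N$. We place the slots at the times $t_a+aB$
  for $a=1,\dots,N$. The next round has its $\sharp$ in $I_{j+2NB}$ and
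  input times $t_a+NB$.

  In this word, consecutive events are at most $B+1$ apart. Slots are at
  least $B$ apart, and none occurs before time $B$. So the word is the
  observation of a time-divergent run $\varrho$ that stays in healthy
  mode. Its rounds have average duration $NB+m(T+\frac12)$.

  \smallskip\noindent{\it The alarms.}
  Consider a round other than the first. A run that leaves healthy mode
  on the $a$th slot of the preceding round starts test mode with $x$
  last reset at the $a$th input time. Groups last less than $1/4$ and
  stages last more than $2B$. Hence the invariants and the condition on
  $h$ are met, and~\eqref{eq-pass} is also sufficient for completing a
  stage.

  Fix $\sigma$. In stage $i$, the map $\Out\circ g_{\sigma_i}\circ\In$
  is a bijection, and at most $2\eta N$ input times
  violate~\eqref{eq-pass}. So at least $(1-2m\eta)N$ output times of the
  last stage are reached. The output times are distinct modulo $1$, so a
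  run that reaches $t_a$ enters warning mode on the $a$th slot. Taking
  all $B$ sequences $\sigma$ into account, at least $(1-2mB\eta)N$ slots
  of the round are hit with every $\sigma$. By (b) and
  Lemma~\ref{lem-hit}, these slots give disjoint alarm intervals of
  length $B$. Thus
  \[
    \rate_\Delta(A)\ \ge\ \frac{(1-2mB\eta)\,NB}{NB+m(T+\frac12)} .
  \]
  Let $T\to\infty$ by padding, and then let $\eta\to0$. \qed
\end{proof}

\subsection{Probabilistic Automata of Value at Most One Half}

\begin{lemma}\label{lem-no}
  If $\val(\calP)\le1/2$, then $\rate_\Delta(A)\le2(\Delta+1)\gamma^m$.
\end{lemma}
\begin{proof}
  Let $\varrho$ be a time-divergent non-faulty run with observation $w$.
  By (a) and Lemma~\ref{lem-hit}, the measure of
  $\Alarm(\varrho)\cap[0,H]$ is at most $2(\Delta+1)$ times the number
  of hits up to time $H$. We show that this number is at most
  $\gamma^mH$ for all large $H$.

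  Consider a run that produces a hit $(e,\sigma)$, and let $t'$ be the
  time of the last reset of its descender in test mode. By the rules of
  exit mode, $e$ is the first slot of the round whose time is congruent
  to $t'$ modulo $1$. So, within a round, the pair $(t',\sigma)$
  determines the hit. As $t'$ is the time of an event of the last stage,
  each round has finitely many hits.

  If $\varrho$ leaves healthy mode, then $w$ contains at most one
  further $\sharp$. It has finitely many hits, and we are done. So
  assume that $\varrho$ stays in healthy mode. Its event times are then
  strictly increasing. If $n_j$ is the number of slots of round $j$ up
  to time $H$, we also have $\sum_jn_j\le H/B$.

  The first round has no hit. Fix $j\ge2$ with $n_j>0$. Let $t_\sharp$
  be the time at which round $j$ starts, and $t_\natural$ the time at
  which its last stage is closed. Define
  \begin{align*}
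    X&=\{t\in(t_\sharp-1,t_\sharp]\mid t\equiv\tau \bmod 1
        \text{ for a slot time $\tau$ of round }j-1\},\\
    Y&=\{t\in(t_\natural-1,t_\natural]\mid t\equiv\tau \bmod 1
        \text{ for a slot time $\tau\le H$ of round }j\}.
  \end{align*}
  Then $|X|\le n_{j-1}$ and $|Y|\le n_j$. A run that produces a hit in
  round $j$ by time $H$ starts test mode with its climber last reset at
  some $t\in X$. It satisfies~\eqref{eq-pass} in each stage, and ends
  with some $t'\in Y$. The pair $(t,\sigma)$ determines $t'$, and hence
  the hit.

  To count these pairs, consider finitely supported real functions on
  $\setR$ and on $V_T$, and write $\mathbf 1_Z$ for the indicator of a
  set $Z$. For stage $i$, with label $u$, define linear maps by
  $U\mathbf 1_{\{t\}}=\mathbf 1_{\{\In(t)\}}$ and
  $U'\mathbf 1_{\{v\}}=\mathbf 1_{\{\Out(v)\}}$, with value $0$ where
  $\In$ or $\Out$ is undefined. By Lemma~\ref{lem-inj}, both have norm
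  at most $1$. Since $\calP(u)\le1/2$, Lemma~\ref{lem-norm} shows that
  \[
    \Phi_i=U'\,M_{\Acc(u)}\,U
  \]
  has norm at most $\gamma$. The entry of $8\Phi_i$ at $(t',t)$ is the
  number of guesses $\sigma_i$ that lead from $t$ to $t'$
  in~\eqref{eq-pass}. This remains true when the stages have different
  labels or lengths. The number of hits in round $j$ up to time $H$ is
  therefore at most
  \[
    8^m\,\langle\mathbf 1_Y,\Phi_m\cdots\Phi_1\mathbf 1_X\rangle
    \ \le\ B\gamma^m\sqrt{n_{j-1}n_j}
    \ \le\ B\gamma^m\,\frac{n_{j-1}+n_j}{2}.
  \]
  Summing over $j$ gives at most $B\gamma^m\sum_jn_j\le\gamma^mH$ hits.
  \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm-lower}]
  For the first claim, fix $m$ with $2(\Delta+1)\gamma^m<\varepsilon$.
  By Lemmas~\ref{lem-yes} and~\ref{lem-no}, the map $\calP\mapsto A_m$
  is a reduction from the problem of Theorem~\ref{thm-pfa}.

  For the second claim, we may increase $c$ and assume that it is
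  rational. Given $\calP$, construct $A'_1,A'_2,\dots$ until
  $2(\Delta+1)\gamma^m<2^{-\lceil|A'_m|^c\rceil}$. The search ends,
  because $|A'_m|^c=o(m)$ by~\eqref{eq-size}. The same two lemmas apply
  to the automaton found. \qed
\end{proof}

\section{Deciding Whether the Rate Is Zero}\label{sec-zero}

Let $A$ now be an arbitrary TA, with $k$ clocks and largest constant
$K$. A positive rate involves one non-faulty run and infinitely many
prefaulty runs. We show that these can be chosen so uniformly that four
of them describe the whole family at any moment.

\subsection{Configurations and Steps}

The \emph{phase} of a time is its fractional part. The
\emph{configuration} of a finite non-faulty run that ends at time $t$
consists of its location, the phase $\theta$ of $t$, and two data for
each clock $x$. If $x$ was last reset at time $r$, these are the phase
$\theta_x$ of $r$ and the number
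$n_x=\min(\lfloor t\rfloor-\lfloor r\rfloor,K+1)$.

A configuration stands for the state with clock values
$n_x+\theta-\theta_x$, at a time of phase $\theta$. This state differs
from the actual one only on clocks that exceed $K$ in both, so the two
have the same continuations. We admit every tuple of this form with
non-negative clock values as a configuration. It is \emph{critical} if a
non-faulty continuation enables $f$ within $\Delta$ time units.

Fix a phase $\varphi\in(0,1)$. An \emph{input} is $\mathsf{tick}$,
$\mathsf{probe}$, or a pair $(a,\theta)$ with
$a\in\Sigma_o\setminus\{f\}$ and $\theta\in[0,1)\setminus\{\varphi\}$.
We write $c\xrightarrow{e}c'$ if the configuration $c$, taken at a time
in $[n,n+1)$, leads to $c'$ by delays and silent transitions that last:
\begin{itemize}
\item until time $n+1$, if $e=\mathsf{tick}$;
\item until time $n+\varphi$, if $e=\mathsf{probe}$;
\item until time $n+\theta$, and are followed by an $a$-transition, if
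  $e=(a,\theta)$.
\end{itemize}
The \emph{type} of a tuple of configurations and inputs records their
discrete data, and the order and equalities among $0$, $\varphi$ and
their phases. It does not record the value of $\varphi$.

\begin{lemma}\label{lem-step}
  Whether $c\xrightarrow{e}c'$ depends only on the type of $(c,e,c')$.
  Whether $c$ is critical depends only on the type of $c$. Both can be
  decided from the type in polynomial space.
\end{lemma}

\subsection{Homogeneous Families}

A sequence $(z_0,z_1,z_2,\dots)$ of finite tuples is \emph{homogeneous}
if $(z_0,z_1,z_i,z_j)$ has the same type for all $2\le i<j$. We call
this type the \emph{pattern} of the family. It determines how any two
phases in the family compare.

\begin{lemma}\label{lem-five}
  A type is a pattern iff there are $z_0,\dots,z_4$ such that
  $(z_0,z_1,z_i,z_j)$ has this type for all $2\le i<j\le4$.
\end{lemma}
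\begin{proof}
  {\it Only If.} Take the first five members of the family.

  \noindent{\it If.} Introduce formal phases for members
  $z_0,z_1,z_2,\dots$, and compare any two of them, or one of them with
  $0$ or $\varphi$, as the type prescribes. This is well defined because
  $(z_0,z_1,z_i)$ has the same type for $i=2,3,4$. A failure of
  transitivity would involve at most three members of index at least
  $2$, so it would already occur among $z_0,\dots,z_4$. We thus have a
  countable total preorder in which $0$ is least. Its quotient embeds in
  $[0,1)$ with $0$ and $\varphi$ fixed. \qed
\end{proof}

We define a finite graph $\calG$. Its vertices are the patterns of
homogeneous families of configurations $(c_0,c_1,c_2,\dots)$. Here $c_0$
follows the non-faulty run, $c_1$ follows the run that causes the next
alarm, and the others are kept for later alarms. In the initial vertex,
every $c_j$ is the initial configuration. There are two kinds of edges.
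\begin{itemize}
\item A \emph{step edge} goes from the pattern of $(c_j)_j$ to that of
  $(c'_j)_j$ if, for some input $e$, we have $c_j\xrightarrow{e}c'_j$
  for all $j$ and the family
  $((e,c_0,c'_0),(c_1,c'_1),(c_2,c'_2),\dots)$ is homogeneous. It is a
  \emph{tick edge} if $e=\mathsf{tick}$.
\item An \emph{alarm edge} goes from the pattern of
  $(c_0,c_1,c_2,\dots)$ to that of $(c_0,c_2,c_3,\dots)$ if $c_1$ is
  critical and its current phase is $\varphi$. The second family is
  again homogeneous, and its pattern is determined by that of the first.
\end{itemize}
A vertex orders $4k+6$ phases, including $0$ and $\varphi$. The number
of vertices is therefore at most
\[
  R=\bigl(|L|\,(K+2)^k\bigr)^4\,(4k+6)^{4k+6}.
\]

\subsection{Necessary and Sufficient Condition for a Positive Rate}

\begin{lemma}\label{lem-nsc}
  $\rate_\Delta(A)>0$ iff some reachable closed walk of $\calG$ contains
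  a tick edge and an alarm edge. In this case
  $\rate_\Delta(A)\ge1/(4R)$.
\end{lemma}
\begin{proof}
  {\it Only If.}
  Let $\varrho$ be a run for which the upper limit in
  Definition~\ref{def-rate} is positive, and let
  $Z_n=\{\theta\in[0,1)\mid n+\theta\in\Alarm(\varrho)\}$. Then
  \[
    \mu(\limsup_n Z_n)\ \ge\ \limsup_n\mu(Z_n)\ >\ 0 .
  \]
  The events of $\varrho$ have countably many phases. So there is
  $\varphi\in(0,1)$, different from all of them, for which
  $N_0=\{n\mid\varphi\in Z_n\}$ is infinite. For each $n\in N_0$, choose
  a $\Delta$-prefaulty run $\varrho_n$ whose observation is that of
  $\varrho$ up to time $n+\varphi$.

  List in chronological order the observable events of $\varrho$, a tick
  at each positive integer time, and a probe at each time of phase
  $\varphi$. A tick comes before the events simultaneous with it. This
  gives inputs $e_1,e_2,\dots$, which cut $\varrho$ into steps. They
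  also cut each $\varrho_n$ into steps, the last of which is the probe
  at time $n+\varphi$. Let $z(s)$ consist of $e_s$ and the
  configurations of $\varrho$ before and after step $s$. Let $z_n(s)$ be
  the corresponding pair of configurations of $\varrho_n$.

  We define infinite sets $N_0\supseteq N_1\supseteq\cdots$. Given
  $N_{i-1}$, let $n_i$ be its least element and let $s_i$ be the last
  step of $\varrho_{n_i}$. Colour each pair $n<n'$ of
  $N_{i-1}\setminus\{n_i\}$ by the list of the types of
  \[
    \bigl(z(s),\,z_{n_i}(s),\,z_n(s),\,z_{n'}(s)\bigr),
    \qquad 1\le s\le s_i .
  \]
  There are finitely many colours. By Ramsey's theorem, some infinite
  $N_i\subseteq N_{i-1}\setminus\{n_i\}$ has all its pairs of one
  colour.

  Put $s_0=0$. For $s_{i-1}<s\le s_i$, the family
  $(z(s),z_{n_i}(s),z_{n_{i+1}}(s),\dots)$ is homogeneous, so it gives a
  step edge. After step $s_i$, the run $\varrho_{n_i}$ is in a critical
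  configuration of phase $\varphi$, and dropping it gives an alarm edge.
  These edges form an infinite path from the initial vertex, with
  infinitely many tick edges and alarm edges. As $\calG$ is finite, the
  required closed walk exists.

  \smallskip\noindent{\it If.}
  The closed walk can be chosen with at most $2R$ edges. Consider a path
  that reaches it and then repeats it forever. We first realize this
  path with phases in an abstract linear order.

  Start with the order $0<\varphi$ and the initial family. At an alarm
  edge, drop the member $c_1$. At a step edge, take families and an
  input that witness the edge. Their source family has the same pattern
  as the current family. We can therefore identify the phases of these
  two families, together with $0$ and $\varphi$, by an order
  isomorphism. All other phases of the witness are taken to be new
  elements. Two linear orders that agree on their intersection extend to
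  a linear order on their union, and we choose such an extension. The
  target family becomes the current one.

  In the limit we obtain a countable linear order with least element
  $0$. Embed the elements below $\varphi$ in $[0,\frac14)$, keeping $0$
  fixed, and those above $\varphi$ in $(\frac34,1)$. We may now give
  $\varphi$ \emph{any} value in $[\frac14,\frac34]$ without changing a
  type. For each such value, Lemma~\ref{lem-step} shows that all the
  steps are steps of $A$.

  No observable event has phase $\varphi$, so the observation $w$
  described by the inputs does not depend on this value. The member
  $c_0$ gives a time-divergent non-faulty run $\varrho$ with observation
  $w$. Suppose that an alarm edge is taken after exactly $n$ ticks. For
  each value of $\varphi$, the dropped member gives a $\Delta$-prefaulty
  run whose observation is the prefix of $w$ of duration $n+\varphi$.
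  Hence $[n+\frac14,n+\frac34]\subseteq\Alarm(\varrho)$.

  Each repetition of the closed walk contains between $1$ and $2R$
  ticks. The repetitions of one of its alarm edges thus give disjoint
  alarm intervals of length $1/2$, starting at most $2R$ apart. So
  $\rate_\Delta(A)\ge1/(4R)$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm-zero}]
  The bound on non-zero rates follows from Lemma~\ref{lem-nsc}, because
  $\log R$ is polynomial in $|A|$.

  A vertex of $\calG$ has a description of polynomial size. To test a
  step edge, guess the type of the first five members of the joint
  family. Check the condition of Lemma~\ref{lem-five}, and check the
  steps of these members by Lemma~\ref{lem-step}. Alarm edges are tested
  by Lemma~\ref{lem-step} as well. The closed walk of
  Lemma~\ref{lem-nsc} can thus be guessed edge by edge in polynomial
  space. By Savitch's theorem, the problem and its complement are in
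  PSPACE.

  For hardness we reduce from location reachability~\cite{AD94}, as
  in~\cite{CG13}. Take a TA with bounded delays, no fault and only
  observable events, and let $l$ be one of its locations. Add a
  transition from $l$ that resets a clock $x$ and enters a new location
  with invariant $x\le1$. Give this location an observable loop that
  resets $x$, and an unguarded $f$-transition to a sink. For every
  $\Delta$, the rate is $1$ if $l$ is reachable and $0$ otherwise. \qed
\end{proof}

\section{Conclusion and Future Work}

For timed automata, the absence of false alarms can be relaxed to a
false-alarm rate of zero at no cost in complexity. Every threshold
strictly between $0$ and $1$ is undecidable, and the best computable
approximation factor is $2^{n^{\Theta(1)}}$. Three questions remain
open here.
\begin{itemize}
\item Our reduction climbs one tree while it descends another, which
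  takes two clocks. Can the rate of a one-clock TA be approximated?
\item The runs in Lemma~\ref{lem-yes} contain events that are
  arbitrarily close in time. Does the rate become approximable under a
  robust semantics with enlarged guards?
\item Which exponents $c\ge1/2$ allow a computable approximation within
  a factor $2^{n^c}$?
\end{itemize}

\appendix

\section{Proof of Lemma~\ref{lem-step}}

\begin{proof}
  Take two tuples of the same type, possibly for different values of
  $\varphi$. Some increasing bijection $\psi$ of $[0,1)$ maps the phases
  and the value of $\varphi$ of the first to those of the second. Extend
  it to $\setR$ by $\psi(t+n)=\psi(t)+n$ for $n\in\setZ$. For every
  integer $n$, the differences $t-r$ and $\psi(t)-\psi(r)$ then compare
  with $n$ in the same way. Apply $\psi$ to the times of a run and of
  the clock resets that precede it. This preserves guards, invariants,
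  integer parts, and the property of lasting at most $\Delta$. The first
  two claims follow.

  A type of $(c,e,c')$ involves at most $2k+5$ phases, including $0$ and
  $\varphi$. Represent them by multiples of $1/(2k+5)$, and multiply all
  times and constants by $2k+5$. Add a clock that measures the elapsed
  time. Each question now asks whether, from a given state with integer
  clock values, one can reach a set of states described by integer clock
  constraints. All constants have polynomially many bits. A search of
  the region graph~\cite{AD94} answers this in polynomial space. \qed
\end{proof}

The same argument shows that $\Alarm(\varrho)$ is measurable. Fix $n$,
and let $\Theta$ be the finite set consisting of $0$ and the phases of
the observable events of $\varrho$ before time $n+1$. If $\theta$ and
$\theta'$ lie in the same component of $[0,1)\setminus\Theta$, some
$\psi$ fixes $\Theta$ pointwise and sends $\theta$ to $\theta'$. Then
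$n+\theta\in\Alarm(\varrho)$ iff $n+\theta'\in\Alarm(\varrho)$. Hence
$\Alarm(\varrho)\cap[n,n+1)$ is a finite union of intervals.

\end{document}
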